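# A short convergence proof for inexact block coordinate descent with restricted factor sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cassioli, Di Lorenzo and Sciandrone introduced an inexact block coordinate descent framework for minimizing a continuously differentiable function over a product of compact convex sets. They proved that all limit points are critical under four assumptions, which concern the restrictions of the factor sets, the block selection, the line search and the search direction. We give a shorter proof under the same assumptions, based on a single extremal choice of subsequence. For restrictions that contain the current block, we also verify the last two assumptions for the gradient projection and Frank–Wolfe versions by one common argument.

*Keywords:* Nonlinear programming; Block coordinate descent methods; Inexact decomposition; Gradient projection; Frank–Wolfe

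## 1. Introduction

This note concerns the problem

$$\min f(x)\qquad\text{s.t.}\quad x\in\mathcal F=\mathcal F_1\times\cdots\times\mathcal F_L\subset\mathbb R^n, \tag{1}$$

with $f:\mathbb R^n\to\mathbb R$ continuously differentiable and each $\mathcal F_h\subset\mathbb R^{n_h}$ nonempty, compact and convex.

When the blocks are very large, it is natural to update one block at a time, inexactly, and within a small subset of its factor set, as in column generation. A general scheme of this kind was studied in [6]. The main theorem of that paper [6, Proposition 1] states that its limit points are critical, under the four assumptions recalled in Section 2. Inexact schemes without such restrictions are analyzed in [3,10,12], and block Frank–Wolfe methods for Lipschitz gradients in [5].

Convergence proofs for cyclic and almost cyclic methods must deal with the fact that a convergent subsequence may miss all the iterations at which a given block is updated. The classical remedy, which we also use, is to exploit vanishing steps; Powell's example [11] shows what can happen without them. The usual implementations follow the iterates through a whole cycle. This is done by an array of shifted subsequences in [7, proof of Theorem 6.3.1], by induction over the blocks in [4, Theorem 1], and by summing step lengths in [2, Theorem 4.1]. The proof in [6], which is the closest to ours, propagates two limits to every shift of a subsequence and then passes to shifts of variable length.

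We look at one step only. Among the subsequences converging to the given point, we choose one that *waits least* for the given block. If the wait were positive, advancing by one iteration would shorten it. Hence it is zero, and the assumptions apply directly. The resulting proof uses each assumption for one purpose and needs no auxiliary result.

Section 2 contains the framework and the complete proof of the main theorem. The later sections are not needed for it. Section 3 gives one estimate covering both line searches of [6], and Section 4 uses it to treat the two concrete algorithms together. Section 5 discusses restrictions and shows that the rule proposed in [6] for box constraints can violate the assumptions.

*Notation.* We write $x_{(h)}$ for block $h$ of $x$, $\nabla_{(h)}f$ for the corresponding partial gradient, and $\|\cdot\|$ for the Euclidean norm. A point $\bar x\in\mathcal F$ is *critical* if $\nabla f(\bar x)^T(x-\bar x)\ge0$ for all $x\in\mathcal F$. It is *$h$-critical on* a set $R\subseteq\mathcal F_h$ if

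$$\nabla_{(h)}f(\bar x)^T(y-\bar x_{(h)})\ge0\qquad\forall y\in R .$$

Summing over the blocks shows that a point which is $h$-critical on $\mathcal F_h$ for every $h$ is critical. Limits "along $K$" are taken for $k\to\infty$ in an infinite set $K\subseteq\mathbb N$.

## 2. The decomposition framework and its convergence

For each $x\in\mathcal F$ and each $h$, a nonempty closed convex set $\mathcal F_h(x)\subseteq\mathcal F_h$ is given, called the *restriction* of $\mathcal F_h$ at $x$.

> **Algorithm 1 (IDA, [6]).** Given $x^0\in\mathcal F$, for $k=0,1,\dots$:
>
> 1. Select a block $h^k$ and form $\mathcal F_{h^k}(x^k)$.
> 2. Using this set, select a feasible descent direction $d^k$ that vanishes outside block $h^k$.
> 3. Find a feasible step $\alpha^k$ by a line search, and set $x^{k+1}=x^k+\alpha^kd^k$.

As in [6], null steps are allowed and the sequence is taken to be infinite. The hypotheses of [6] are the following.

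**Assumption 1.** For every $h$:

(i) the family $\{\mathcal F_h(x):x\in\mathcal F\}$ is finite;

(ii) if feasible points $x^k$ tend to $\bar x$ along $K$, $\mathcal F_h(x^k)=R$ for all $k\in K$, and $\bar x$ is $h$-critical on $R$, then $\bar x$ is $h$-critical on $\mathcal F_h$.

**Assumption 2.** There is an integer $M>0$ such that, for all $k$ and $h$, we have $h^{k+l}=h$ for some $l\in\{0,\dots,M\}$.

**Assumption 3.** We have $f(x^{k+1})\le f(x^k)$ for all $k$. Moreover, if $x^k$ converges along $K$ and $f(x^k)-f(x^{k+1})\to0$ along $K$, then

$$x^{k+1}-x^k\to0\quad\text{and}\quad\nabla f(x^k)^Td^k\to0\qquad\text{along }K. \tag{2}$$

**Assumption 4.** Suppose that $x^k\to\bar x$ along $K$, and that $h^k=h$ and $\mathcal F_h(x^k)=R$ for all $k\in K$. If $\nabla f(x^k)^Td^k\to0$ along $K$, then $\bar x$ is $h$-critical on $R$.

In [6], Assumption 3 is worded for a convergent sequence of feasible points and is applied to subsequences of the iterates [6, (11)–(12)]. We have written it in the form in which it is applied. We have also made explicit the condition $h^k=h$, which is implicit in [6, (6)].

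**Proposition 1.** *Under Assumptions 1–4, the sequence $\{x^k\}$ generated by IDA has limit points, and all of them are critical for problem (1).*

**Proof.** Limit points exist because $\mathcal F$ is compact. The values $f(x^k)$ are nonincreasing and bounded below, so $f(x^k)-f(x^{k+1})\to0$.

Fix a limit point $\bar x$ and a block $h$. Consider the triples $(l,R,K)$, with $l\ge0$ an integer and $K$ infinite, such that

$$x^k\to\bar x\ \text{ along }K,\qquad h^{k+l}=h\ \text{ and }\ \mathcal F_h(x^{k+l})=R\quad\forall k\in K. \tag{3}$$

Such triples exist: by Assumptions 2 and 1(i), each index $k$ satisfies the two equalities for one of finitely many pairs $(l,R)$, and some pair recurs infinitely often along a subsequence converging to $\bar x$.

Take a triple with the smallest $l$. By Assumption 3, both limits (2) hold along $K$. The first forces $l=0$, since otherwise $(l-1,R,K+1)$ would also satisfy (3). The second then shows, by Assumption 4, that $\bar x$ is $h$-critical on $R$. By Assumption 1(ii), it is $h$-critical on $\mathcal F_h$. As $h$ was arbitrary, $\bar x$ is critical. □

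**Remark 1.** Between its use of Assumption 3 and its use of Assumption 4, the proof in [6] has three stages:

- an induction giving $x^{k+l}\to\bar x$ and $\nabla f(x^{k+l})^Td^{k+l}\to0$ for every $l$ [6, (13)–(14)];
- the extraction of a subsequence with constant restriction;
- the transfer of both limits to variable shifts $k+j(k)$ [6, (15)–(16)].

The choice of a minimal triple replaces all three. Minimality is of course a form of induction, but no limit of directional derivatives has to be transported, and Assumptions 3 and 4 are applied on one and the same set $K$.

The choice also closes a small gap. The extraction in [6] makes the restriction constant at $x^k$, while Assumption 4 is invoked at $x^{k+j(k)}$, so a further extraction is needed there. In (3) the restriction is recorded at the correct index from the start.

## 3. Line searches

Let $x$ and $x+d$ belong to $\mathcal F$, with $\sigma=-\nabla f(x)^Td>0$, and let $\beta\ge1$ be the largest feasible step along $d$. Fix $\lambda>0$, $\delta\in(0,1)$, $a\in[0,1)$ and $b\ge0$.

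> **Algorithm 2.** Return as $\alpha$ the first of the numbers $t=\delta^i\min\{\beta,\lambda\}$, $i=0,1,\dots$, such that
> $$f(x+td)\le f(x)-at\sigma-bt^2\|d\|^2. \tag{4}$$

The choice $(a,b)=(\gamma,0)$ gives the Armijo search of [6]. The choice $(a,b)=(0,\gamma)$ gives its quadratic search, which comes from [8].

The next proposition bounds the slope in terms of the length of the accepted step. It is the classical mean value argument at the last rejected trial [1,8], written with a modulus of continuity in the spirit of [9]. Put $D=\operatorname{diam}\mathcal F$, $G=\max_{\mathcal F}\|\nabla f\|$ and

$$\omega(s)=\max\{\|\nabla f(y)-\nabla f(z)\|:\ y,z\in\mathcal F,\ \|y-z\|\le s\}.$$

By uniform continuity, $\omega(s)\to0$ as $s\downarrow0$.

**Proposition 2.** *Algorithm 2 terminates, and $s=\alpha\|d\|$ satisfies*

$$\sigma\le\frac{Gs}{\min\{1,\lambda\}}+\frac{D}{1-a}\Big(\omega(s/\delta)+\frac{bs}{\delta}\Big). \tag{5}$$

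**Proof.** For each trial $t$, the mean value theorem gives

$$f(x+td)\le f(x)-t\sigma+t\|d\|\,\omega(t\|d\|).$$

Since $\|d\|\le D$, a trial that violates (4) therefore satisfies

$$(1-a)\sigma<D\big(\omega(t\|d\|)+bt\|d\|\big). \tag{6}$$

This is impossible for small $t$, so the search terminates. If the first trial is accepted, then $\alpha\ge\min\{1,\lambda\}$ and $\sigma\le G\|d\|\le Gs/\min\{1,\lambda\}$. Otherwise (6) holds with $t=\alpha/\delta$. Either case gives (5). □

## 4. Gradient projection and Frank–Wolfe methods

Both directions minimize a model of the same form, as in the cost approximation approach of [10]. Fix $\tau\in\{0,1\}$ and the parameters of Algorithm 2.

> **Algorithm 3.** Run IDA with the following choices, where $h=h^k$ and $g^k=\nabla_{(h)}f(x^k)$.
>
> 1. Take $\hat y^k\in\arg\min\big\{(g^k)^Ty+\frac\tau2\|y-x^k_{(h)}\|^2:\ y\in\mathcal F_h(x^k)\big\}$.
> 2. Set $d^k_{(h)}=\hat y^k-x^k_{(h)}$ and $\sigma^k=-\nabla f(x^k)^Td^k$.
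> 3. If $\sigma^k=0$, set $\alpha^k=0$. Otherwise obtain $\alpha^k$ from Algorithm 2.

The methods GP-IDA and FW-IDA of [6] correspond to $(\tau,a,b)=(1,\gamma,0)$ and $(\tau,a,b)=(0,0,\gamma)$, respectively. We require each restriction to contain the current block. This is used tacitly in [6], for instance in its inequality (26), and with this understanding the next result includes [6, Propositions 4 and 5].

**Proposition 3.** *Let Assumptions 1 and 2 hold, let $x_{(h)}\in\mathcal F_h(x)$ for all $x\in\mathcal F$ and all $h$, and let $a\tau+b>0$. Then Algorithm 3 is well defined, its iterates have limit points, and all of these are critical for problem (1).*

**Proof.** We check Assumptions 3 and 4 and apply Proposition 1. With $h=h^k$, the optimality condition for $\hat y^k$ is

$$(g^k+\tau d^k_{(h)})^T(y-\hat y^k)\ge0\qquad\forall y\in\mathcal F_h(x^k). \tag{7}$$

Taking $y=x^k_{(h)}$ gives $\sigma^k\ge\tau\|d^k\|^2\ge0$, so the algorithm is well defined by Proposition 2. Put $s^k=\alpha^k\|d^k\|$. Since $\alpha^k\le\lambda$, condition (4) yields

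$$f(x^k)-f(x^{k+1})\ge(a\tau/\lambda+b)\,(s^k)^2,$$

and this also holds for null steps. As $f$ is bounded below on $\mathcal F$, we obtain $s^k\to0$, and then $\sigma^k\to0$ by (5). This proves Assumption 3.

Next, $\tau\|d^k\|\le\sqrt{\sigma^k}$ and $\|y-\hat y^k\|\le D$, so (7) implies

$$(g^k)^T(y-x^k_{(h)})\ge-\sigma^k-D\sqrt{\sigma^k}\qquad\forall y\in\mathcal F_h(x^k).$$

Letting $k\to\infty$ along a convergent subsequence with constant block and constant restriction proves Assumption 4. □

## 5. Restrictions for simplex and box constraints

The following condition is sufficient for the second part of Assumption 1.

**Proposition 4.** *If, for all $x\in\mathcal F$ and all $h$, the set $\mathcal F_h(x)$ contains a minimizer of $y\mapsto\nabla_{(h)}f(x)^Ty$ over $\mathcal F_h$, then Assumption 1(ii) holds.*

**Proof.** Let $x^k$, $K$, $\bar x$ and $R$ be as in Assumption 1(ii). The equality

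$$\min_{y\in R}\nabla_{(h)}f(x)^Ty=\min_{y\in\mathcal F_h}\nabla_{(h)}f(x)^Ty$$

holds at $x=x^k$ for $k\in K$. Both sides are continuous in $x$, so it also holds at $\bar x$. There the left side is at least $\nabla_{(h)}f(\bar x)^T\bar x_{(h)}$, and hence so is the right side. □

In the network assignment problems of [6], each factor is a simplex or a product of simplices. The restriction keeps the positive variables and, in each simplex, one variable with the smallest partial derivative. It is thus one of finitely many faces, and it contains both the current block and a minimizing vertex. By Propositions 3 and 4, under Assumption 2 both methods have only critical limit points on these problems.

For one linear equality together with lower and upper bounds, [6, Proposition 8] asserts that Assumption 1 holds when the restriction keeps the variables strictly between their bounds and a maximal violating pair. This assertion is false in that generality. Take $L=1$ and

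$$\mathcal F=\{x\in[0,1]^3:\ x_1+x_2+x_3=3/2\},\qquad f(x)=-2x_1-x_2 .$$

At $x(\varepsilon)=(1-\varepsilon,\,0,\,1/2+\varepsilon)$, with $0<\varepsilon<1/2$, the variables strictly between their bounds are $x_1$ and $x_3$. These also form the maximal violating pair, so the restriction is $R=\{x\in\mathcal F:x_2=0\}$. The limit $x(0)$ minimizes $f$ on $R$, with value $-2$. It is not critical, since $f$ is linear and $f(1,1/2,0)=-5/2$. Hence Assumption 1(ii) fails.

The failure affects the algorithms. Both directions at $x(\varepsilon)$ equal $(\varepsilon,0,-\varepsilon)$. With $\lambda=1/2$ and $\gamma<1/2$, both line searches accept the first trial and move to $x(\varepsilon/2)$, so the iterates converge to the noncritical point $x(0)$. The example concerns only this rule for building restrictions and does not affect Proposition 1.
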